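# Which qualitative spatial calculi can be temporalised? An ExpTime/undecidability dichotomy for sharp homogeneous calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isli's description logics $\mathcal{MTALC}(\mathcal D)$ describe spatial change by combining temporal operators with the constraints of a qualitative calculus. We ask which calculi keep satisfiability with respect to weakly cyclic TBoxes decidable. Our objects form a semialgebraic manifold. The relations are semialgebraic and include equality, and no constants are available. We assume that the calculus is *sharp*: the boundaries that it can express detect every direction in which an object can move.

We first show that, for a sharp calculus, a minimal linear dependence among three or more normals of these boundaries makes satisfiability undecidable, already in linear time. This also holds for constraint LTL and for $\mathcal{ALC}(\mathcal D)$ with general TBoxes. We then classify the sharp calculi that are *homogeneous*, meaning that their atoms are smooth, connected, and preserved by a transitive action of a connected real linear algebraic group. Either such a calculus is homomorphically equivalent to a domain defined by order comparisons of real coordinates, and satisfiability is ExpTime-complete, or satisfiability is undecidable. Two geometric conditions determine which case occurs.

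## 1 Introduction

A qualitative calculus describes a scene by finitely many relations, such as *north of*, *left of* or *touches*. Isli [2003] used such a calculus as the concrete domain $\mathcal D$ of a temporal description logic $\mathcal{MTALC}(\mathcal D)$, in which positions at different moments can be compared. He treated the region calculus $\mathcal{RCC}8$, the cardinal direction algebra $\mathcal{CDA}$ and the algebra $\mathcal{CYC}_t$ of orientations. He also asserted that decidability extends to every admissible domain, which essentially means every domain whose finite constraint networks can be decided.

That extension fails for arithmetic domains [Lutz 2003]. Later work supplied sufficient conditions for decidability, but many standard spatial calculi do not meet them. This leaves a basic question for Isli's programme: which geometries have a decidable qualitative theory of change?

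We consider objects given by finitely many real numbers, such as points, orientations, intervals and discs, with semialgebraic relations that include equality. A *wall* is a boundary between relations that can itself be expressed. A domain is *sharp* if the normals of its walls span all directions. We prove two results.

1. If a sharp domain has a *circuit*, that is, a minimal dependence among at least three normals, then satisfiability is undecidable (Theorem 6.2). No symmetry is assumed, and the walls may be curved and of any arity.
2. Suppose also that the atoms are connected, smooth, and invariant under a transitive connected real linear algebraic group. Then the only other source of undecidability is a *drift*: an atom that shifts some quantity by a constant of infinite order. Without circuits and drifts, the calculus reduces to order comparisons and satisfiability is ExpTime-complete (Theorem 7.1).

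Forbus, Nielsen and Faltings [1991] conjectured that there is no general-purpose, purely qualitative kinematics. Their *poverty conjecture* is informal. For the class in (2), with decidability as the criterion, we obtain a precise counterpart: a decidable theory of motion can do no more than compare one-dimensional quantities.

### 1.1 From a circuit to a counter: an overview

With three families of parallel lines one can go around a small polygon and return slightly displaced. Repeating the trip gives a counter. Curved families behave similarly near a generic point.

The difficulty is that a concept cannot name this point or its neighbourhood. It can only state relations among unnamed objects, and a model may realise them in a quite different part of the geometry. Section 9 gives a domain in which this defeats the counter.

We therefore embed the domain in an existentially closed structure, where true universal statements have existential certificates. The embedding need not be continuous. Sharpness, however, prevents it from lowering dimensions. The dependence therefore survives as a correspondence with finitely many branches, and a certificate lets us track all of them.

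### 1.2 Related work

#### 1.2.1 Decidable concrete domains

Concrete domains are due to Baader and Hanschke [1991]. General sufficient conditions for decidability are the completion property [Balbiani and Condotta 2002; Demri and D'Souza 2007] and $\omega$-admissibility [Lutz and Miličić 2007], which Baader and Rydval [2022] related to model theory. ExpTime bounds under such conditions were proved by Borgwardt, De Bortoli and Koopmann [2024] and by Demri and Gu [2026]. Labai, Ortiz and Šimkus [2020] treat the ordered integers. Our algorithmic step, Proposition 3.1, uses the standard abstraction from this line of work. The new part is the converse, that no other calculus in our class is decidable.

#### 1.2.2 Undecidability and geometry

Undecidability is known for arithmetic domains [Lutz 2003] and for domains with a counting mechanism [Demri and D'Souza 2007]. Michaliszyn [2026] constructs counters without constants in a domain of words. Relative direction calculi are known to encode hard geometric realisability problems [Wolter and Lee 2010]. We know of no earlier classification of geometric calculi by decidability of their temporal logics.

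Several of our tools have precedents. Encoding computations by comparisons of block lengths goes back to Hartmanis and Hopcroft [1970]. Existentially closed structures were applied to constraint satisfaction by Bodirsky, Hils and Martin [2012]. Lemma 6.1 is a form of the fact that dp-rank is bounded by o-minimal dimension [Simon 2015]. That a ternary dependence yields group-like behaviour is a theme of the trichotomy theorem of Peterzil and Starchenko [1998]. That theorem uses an order, parameters and full first-order definability, none of which is given here.

### 1.3 Background on semialgebraic sets

We use the elementary theory in [Bochnak et al. 1998], including Tarski's transfer principle. *Nash* means smooth and semialgebraic. We also use the following bound, valid over every real closed field [Basu et al. 2005].

**(S)** Fix finitely many semialgebraic formulas $\varphi(z;b)$ and a semialgebraic set $Z$ of dimension $k$. The points of $Z$ realise $O(N^k)$ truth patterns on any $N$ instances of these formulas.

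Let $\mathbb F$ be an $\aleph_1$-saturated real closed field and $K$ a countable subfield. Write $\dim(a/K)$ for the transcendence degree of a tuple $a$ over $K$. The dimension of a set defined over $K$ is the maximum of $\dim(a/K)$ over its points in $\mathbb F$.

## 2 The calculi to be used as concrete domains

**Definition 2.1 (semialgebraic domain).** A *semialgebraic domain* $\mathcal D$ consists of a Nash manifold $X\subseteq\mathbb R^N$ of dimension $d\ge1$ and finitely many semialgebraic predicates on $X$. The predicates are closed under complement and include equality.

A *formula of $\mathcal D$* uses only these predicates, and its variables range over $X$.

**Definition 2.2 (wall, normal, sharpness).** A *wall* at $w\in X^n$ is a Nash function $h$ defined near $w$, with $h(w)=0$, such that:

1. near $w$, the sets $\{h=0\}$ and $\{h<0\}$ agree with predicates $P^=$ and $P^<$, where $\dim P^=<nd$; and
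2. at least two of the partial differentials $\partial_jh(w)\in T^*_{w_j}X$ are nonzero.

Each nonzero $\partial_jh(w)$ is a *normal at $w_j$*. The domain is *sharp* if the normals at $x$ span $T_x^*X$ for every $x\in X$.

Given a normal at $x_0$, write its wall as $h(x,y)$, where $y$ lists the other arguments. Choose a Nash arc $y(t)$ through their given values along which $h(x_0,y(t))$ has negative derivative. The implicit function theorem gives a Nash function $u$ such that, for $x$ near $x_0$ and $t$ near $0$,

$$\operatorname{sign}h(x,y(t))=\operatorname{sign}(u(x)-t). \tag{1}$$

We call $u$ a *gauge* for the normal. At each $x$ near $x_0$, the differential $du(x)$ is a nonzero multiple of a normal at $x$.

**Definition 2.3 (circuit).** Let $\Sigma\subseteq X^r$ be a predicate, or let $\Sigma=X$. A tuple $w\in\Sigma$ is *regular* if, near $w$, the set $\Sigma$ is a Nash manifold of dimension $\dim\Sigma$ and its $r$ projections to $X$ are submersions. Pull back the normals at $w_1,\dots,w_r$ to linear forms on $T_w\Sigma$. A *circuit* is a minimal linearly dependent set of at least three such forms, at a regular tuple.

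In particular, if the normals at one object lie on more than $d$ lines, there is a circuit with $\Sigma=X$.

**Definition 2.4 (homogeneous calculus).** A semialgebraic domain is a *homogeneous calculus* if:

1. apart from equality and its complement, its predicates are the unions of the *atoms* of a finite partition of some $X^n$ into connected Nash submanifolds; and
2. the identity component $G$ of some real linear algebraic group has a transitive Nash action on $X$ that preserves each atom.

A *drift* consists of an atom $P$, two argument positions $k,l$, a map $\nu$ from $X$ to an abelian group, and an element $c$ of infinite order, such that $\nu(w_l)=\nu(w_k)+c$ for all $w\in P$.

Homogeneity is meant in the geometric sense. It says that no object is distinguished, and it does not imply any amalgamation property.

**Definition 2.5 (order domain).** An *order cell* is a subset of $\mathbb R^k$, $k\ge0$, defined by prescribing $<$ or $=$ for some pairs of coordinates. The universe of an *order domain* is a nonempty finite disjoint union of order cells. Each of its finitely many predicates is a Boolean combination of comparisons between coordinates of the arguments and tests for the summands containing the arguments.

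## 3 The description logics $\mathcal{MTALC}(\mathcal D)$

Concepts are built from concept names by Boolean operations, by $\exists R.C$ and $\forall R.C$, and by constraints $\exists(u_1)\cdots(u_n).P$. Here $P$ is a predicate and each $u_i$ is a chain $f_1\cdots f_kg$ of abstract features (functional roles) ending in a concrete feature.

An interpretation is an infinite tree of time points. Roles are serial and lead from a node to some of its children. A concrete feature assigns an object to every node. A constraint holds at a node if the values reached along its chains satisfy $P$.

A TBox is a finite set of definitions $B\doteq C$, with at most one for each name. It is *weakly cyclic* if its only cycles are occurrences of a name in its own definition, under a role quantifier. We require these occurrences to be positive. Names marked as *eventualities* denote least fixed points, and the others denote greatest fixed points.

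*Satisfiability* means satisfiability of a concept with respect to a weakly cyclic TBox, for a fixed domain. The linear-time fragment $\mathcal{MTALC}_{0,1}(\mathcal D)$ has one abstract feature $f$ and no other role.

Since predicates are closed under complement, homomorphisms preserve their truth values. Thus *homomorphically equivalent* domains, which have homomorphisms in both directions, have the same satisfiability problem.

**Proposition 3.1.** *Satisfiability over an order domain is ExpTime-complete.*

**Proof:** Represent an object by real-valued features, together with concept names for its summand, and require everywhere that the features lie in that summand. Shorten chains by introducing, for each suffix $fu$ of a chain, a feature $g_{fu}$ that everywhere equals $fg_u$ (with $g_g=g$). All comparisons now involve terms $g$ or $fg$.

Replace these comparisons by concept names. Require at each node that they describe a linear preorder on all the terms. For each $f$, require that its restriction to the terms $fg$ agree with the preorder on the terms $g$ at the $f$-successor. With shared subformulas, the result is a formula of polynomial size in the modal $\mu$-calculus with functional roles. Its satisfiability is decidable in ExpTime [Kupferman et al. 2002].

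A model of the input gives a model of this formula. Conversely, take a tree model of bounded branching in which distinct abstract features lead to distinct children. Assign real values from the root downwards. Values realising part of a linear preorder always extend to the whole preorder, because $\mathbb R$ is dense and has no endpoints.

Hardness holds without any concrete domain, since CTL is expressible [Emerson 1990]. ∎

## 4 Examples

Definitions of the following calculi can be found in the survey of Dylla et al. [2017]. We always include equality of objects.

**Example 4.1 (projection-based directions and orientations).** The normals of $\mathcal{CDA}$ are multiples of $dx$ and $dy$. Those of $\mathcal{CYC}_t$ are multiples of $d\theta$. Both are sharp homogeneous calculi, under translations and rotations respectively, with no circuit or drift. An atom saying that two orientations differ by a given irrational multiple of $\pi$ would create a drift.

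**Example 4.2 (relative direction).** The left/right calculus and Freksa's double-cross calculus have the wall $\det(q-p,r-p)$. Its normals at $r$ point in all directions, so these domains are sharp and have circuits. In the calculi $\mathcal{OPRA}_m$ of oriented points, the wall "$q$ is straight ahead of $p$" gives all positional normals at $q$ and a normal involving $d\theta$ at $p$. The same conclusion follows.

**Example 4.3 (discs).** Interpret $\mathcal{RCC}8$ over closed discs with centre $c$ and radius $r>0$. External contact is the wall $r+r'-|c-c'|$. Its normals are $dr+\langle v,dc\rangle$ for all unit vectors $v$. They span a space of dimension three and lie on infinitely many lines.

**Example 4.4 (durations).** For intervals $[s,e]$, Allen's algebra has the normals $ds$ and $de$. The calculus INDU also compares durations. This adds $de-ds$ and creates a circuit.

## 5 Comparing the lengths of walks

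A *walk system* consists of three existential formulas of $\mathcal D$, namely $\mathrm{start}(x,p)$, $\mathrm{step}(x,x',p)$ and $\mathrm{end}(x,p)$, where $x$ and $p$ are tuples. A *walk of length $n$ for $p$* is a sequence $x_0,\dots,x_n$ that satisfies the start and step formulas. It is *complete* if $\mathrm{end}(x_n,p)$ holds.

**Definition 5.1 (comparator).** A *comparator* is a pair of walk systems, the *runner* and the *tracker*, with a common parameter tuple $p$, such that:

- **(C1)** if some $p$ has a complete runner walk of length $n$ and a complete tracker walk of length $m$, then $m\le n$;
- **(C2)** for each $n\ge1$, some $p$ has complete walks of both kinds of length $n$.

It is *safe* if the end formula of the tracker is identically true.

**Lemma 5.2.** *If $\mathcal D$ has a comparator, satisfiability in $\mathcal{MTALC}_{0,1}(\mathcal D)$ is undecidable. If the comparator is safe, a single noneventuality axiom $B\doteq C\sqcap\exists f.B$ suffices, with $B$ not occurring in $C$.*

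**Proof:** A FRACTRAN program is a list of positive fractions $a_i/b_i$ in lowest terms. It replaces a positive integer $N$ by $Na_i/b_i$ for the first $i$ with $b_i\mid N$, and halts if there is none. Halting from a given $N_0$ is undecidable [Conway 1987].

Divide time into nonempty blocks whose lengths are meant to be the successive values $N_t$. Concept names implement a finite control that fixes the length of the first block. At the start of block $t$, the control guesses the applicable index $i$, or guesses *halt*. It counts modulo $\prod_i b_i$ and lets the block end only if the guess is correct.

To enforce $a_iN_t=b_iN_{t+1}$, guess parameter tuples $p,p'$ and hold them fixed through both blocks, using equality.

- During block $t$, perform a runner walk for $p$ and a tracker walk for $p'$, with $a_i$ steps per time point.
- During block $t+1$, perform a tracker walk for $p$ and a runner walk for $p'$, with $b_i$ steps per time point.

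Each walk must be complete when its block ends. By (C1) this gives both inequalities between $a_iN_t$ and $b_iN_{t+1}$. By (C2) the walks exist when equality holds.

Finitely many concrete features, reused according to the parity of $t$, hold the parameters, the current walk states and the existential witnesses. All conditions relate a time point to its successor, so they form one concept $C$. Let $C_0$ describe the initial control state.

Use the eventuality axiom $B\doteq\mathit{Halt}\sqcup(C\sqcap\exists f.B)$, where $\mathit{Halt}$ is the state entered after a verified guess *halt*. Then $C_0\sqcap B$ is satisfiable exactly when the program halts.

For a safe comparator, forbid the guess *halt* and use $B\doteq C\sqcap\exists f.B$. If block $t$ ends, so does block $t+1$, because its tracker walk is always complete and (C1) bounds its length. Thus $C_0\sqcap B$ is satisfiable exactly when the program does not halt. ∎

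In the safe case, the same reduction works with the LTL formula $C_0\wedge\Box C$, or with the general TBox $\{\top\sqsubseteq C\sqcap\exists f.\top\}$.

## 6 Undecidability for sharp domains with a circuit

Throughout this section, $\mathcal D$ is a sharp semialgebraic domain.

### 6.1 An existentially closed extension

Let $T$ be the first-order theory of $\mathcal D$. Extend $\mathcal D$ to a structure $M$ that is existentially closed among the substructures of models of $T$ [Hodges 1993, Chapter 8]. Let $\mathbb F\supseteq\mathbb R$ be an $|M|^+$-saturated real closed field, and let $\mathcal D^{\mathbb F}$ be given by the definitions of $\mathcal D$ read in $\mathbb F$.

Every finite part of the diagram of $M$ is satisfiable in $\mathcal D$. We may therefore regard $M$ as a substructure of $\mathcal D^{\mathbb F}$. We obtain an embedding

$$e:\mathcal D\longrightarrow M\subseteq\mathcal D^{\mathbb F},$$

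which need not be the natural inclusion. Formulas with parameters will be evaluated in $\mathcal D^{\mathbb F}$. We use two standard properties of formulas of $\mathcal D$.

- **(E1)** A true existential formula with parameters in $M$ has witnesses in $M$.
- **(E2)** If a universal formula $\chi$ holds at a tuple $a$ from $M$, there is an existential formula $\Phi$ that holds at $a$ and satisfies $\mathcal D\models\forall x\,(\Phi(x)\to\chi(x))$.

The first is existential closure. For the second, existential closure makes $T$, the diagram of $M$ and $\neg\chi(a)$ jointly inconsistent. Take a finite part of the diagram that witnesses this, and quantify its other elements existentially.

**Lemma 6.1.** *Let $O$ be a nonempty Nash manifold and $\pi:O\to X^m$ a Nash map of rank at least $k$ everywhere.*

1. *Let $Z\subseteq(X^{\mathbb F})^m$ be semialgebraic of dimension less than $k$. There are a nonempty open $O'\subseteq O$ and a quantifier-free formula of $\mathcal D$, with parameters in $M$, that is true on $e(\pi(O'))$ and false on $Z$.*
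2. *For each countable subfield $K\subseteq\mathbb F$, the points $o\in O$ with $\dim(e(\pi(o))/K)\ge k$ form a comeagre set.*

**Proof:** We may assume $k\geq1$.

(1) Fix $o\in O$. By sharpness, there are $k$ normals at entries of $\pi(o)$ whose pullbacks to $T_oO$ are independent. Their gauges define a submersion $(u_1,\dots,u_k)$ near $o$, whose image contains a cube $(-\varepsilon,\varepsilon)^k$.

Let $\theta_{i,t}(z)$ be the predicate $P^<$ of the $i$th wall, applied to the relevant entry of $z$ and to the parameters $e(y_i(t))$. By (1), for $o'$ near $o$, it holds at $e(\pi(o'))$ exactly when $u_i(o')<t$.

By (S), there is an $L$ such that any $L$ of these formulas omit some truth pattern on $(X^{\mathbb F})^m$. For each $i$, Ramsey's theorem gives a sequence $t_{i,1}<t_{i,2}<\cdots$ in $(-\varepsilon,\varepsilon)$ on which all increasing $L$-tuples omit the same pattern. The word $(01)^L$ contains every binary word of length $L$ as a subsequence. Hence every $z$ satisfies fewer than $L$ of the formulas

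$$S_{i,j}=\neg\theta_{i,t_{i,j}}\wedge\theta_{i,t_{i,j+1}}\qquad(j\ge1).$$

Consider the $N^k$ cells $\bigwedge_iS_{i,j_i}$ with all $j_i\le N$. By (S), the points of $Z$ realise $O(N^{k-1})$ patterns on the formulas involved. Each pattern belongs to at most $L^k$ cells. For large $N$, some cell therefore misses $Z$. Take its formula, and let $O'$ be defined by $t_{i,j_i}<u_i<t_{i,j_i+1}$ for all $i$.

(2) Apply (1) inside arbitrary open balls of $O$. It shows that $(e\pi)^{-1}(Z)$ is nowhere dense whenever $\dim Z<k$. Only countably many such $Z$ are defined over $K$. ∎

### 6.2 Associating a comparator with a circuit

**Theorem 6.2.** *Every sharp semialgebraic domain with a circuit has a safe comparator. Satisfiability is therefore undecidable for $\mathcal{MTALC}_{0,1}(\mathcal D)$ without eventualities, for constraint LTL over $\mathcal D$, and for $\mathcal{ALC}(\mathcal D)$ with one abstract feature and general TBoxes.*

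**Proof:** Let the circuit occur at $w^\circ\in\Sigma\subseteq X^r$, and put $s=\dim\Sigma$.

*Step 1: a configuration in the real geometry.* By sharpness, extend the circuit to pulled-back normals $\xi_0,\dots,\xi_s$ that span $T^*_{w^\circ}\Sigma$. Number them so that $\xi_0,\xi_1,\xi_2$ belong to the circuit. Deleting any one of these three leaves a basis.

The form $\xi_i$ comes from a wall $h_i(w_{j(i)},a_i,b_i)$. Here $a_i$ is a single argument with nonzero partial differential, and $b_i$ lists the remaining arguments. For $i\le2$, complete $\partial_{a_i}h_i$ to a basis of normals at $a_i$, using walls $h_{i,l}(a_i,c_{i,l})$ for $1\le l<d$. All the variables $a_i,b_i,c_{i,l}$ are distinct. Let $\rho\in X^m$ list those other than $a_0,a_1,a_2$.

Near the chosen tuples, let $O$ be the set of $(w,a_0,a_1,a_2,\rho)$ with $w\in\Sigma$, all $h_i=0$ and all $h_{i,l}=0$. These equations can be solved successively, first in the $a_i$ and then in the $c_{i,l}$. So $O$ is a Nash manifold of dimension

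$$s+3d+md-(s+1)-3(d-1)=md+2. \tag{2}$$

The same order of solution shows that each projection of $O$ to an entry $w_j$ is a submersion. So is each projection to $a_i$ for $i\le2$, since a variation of $a_i$ can be compensated in $h_i$ by a variation of $w$.

Let $\{i,j,k\}=\{0,1,2\}$, and consider a tangent vector at the chosen point that fixes $a_i,a_j$ and $\rho$. Its $w$-component is annihilated by all the $\xi$ except possibly $\xi_k$, so it is zero. Its $a_k$-component is then annihilated by a basis of normals, so it is zero too. After shrinking $O$, each projection to $(a_i,a_j,\rho)$ thus has rank $md+2$.

A tangent vector that fixes $\rho$ is determined by its $w$-component, which lies in the plane $\xi_3=\dots=\xi_s=0$. We may therefore also assume that the projection to $\rho$ has rank $md$.

*Step 2: the dependence survives in $M$.* Call $x\in X$ *exceptional* if fixing one argument of one of our wall predicates $P^=$ at $x$ leaves a fibre of full dimension. Since each $P^=$ has less than full dimension, the exceptional objects form a set of dimension less than $d$.

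Apply Lemma 6.1(1) successively to the projections to $w_1,\dots,w_r,a_0,a_1,a_2$, shrinking $O$ each time. The disjunction of the resulting formulas is a formula $\lambda(x)$, with parameters $\kappa$ in $M$. It fails at all exceptional objects of $X^{\mathbb F}$ and holds at the $e$-images of these entries.

Define the existential formula $\psi(a_0,a_1,a_2,\rho)$, with parameters $\kappa$, as

$$\exists w\,\Big[\Sigma(w)\wedge\bigwedge_j\lambda(w_j)\wedge\bigwedge_{i\le2}\lambda(a_i)\wedge\bigwedge_{i\le s}P_i^=(w_{j(i)},a_i,b_i)\wedge\bigwedge_{i,l}P^=_{i,l}(a_i,c_{i,l})\Big].$$

It holds at the image of every configuration in $O$.

We bound the dimension of its entire solution set in $\mathcal D^{\mathbb F}$. Choose $w$ first, then the pairs $(a_i,b_i)$, then the $c_{i,l}$. Because of $\lambda$, each wall condition costs at least one dimension. The count (2) bounds the dimension by $md+2$. Counting only $a_i$ and its $d-1$ walls shows that the projection to $(a_i,\rho)$ has dimension at most $md+1$.

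Let $K_0$ be a countable field containing the coefficients that define $\mathcal D$ and the coordinates of $\kappa$. By Lemma 6.1(2) and Baire's theorem, some configuration has an image $(\alpha_0,\alpha_1,\alpha_2,\rho^*)$ such that

$$\dim(\rho^*/K_0)=md,\qquad \dim(\alpha_i,\alpha_j,\rho^*/K_0)\ge md+2\quad(i\ne j).$$

Put $K_1=K_0(\rho^*)$. The upper bounds show that every solution of $\psi(\cdot,\cdot,\cdot,\rho^*)$ has dimension at most $2$ over $K_1$, and that

$$\dim(\alpha_i/K_1)=1,\qquad \dim(\alpha_i,\alpha_j/K_1)=\dim(\alpha_0,\alpha_1,\alpha_2/K_1)=2\quad(i\neq j). \tag{3}$$

*Step 3: twins.* Call $x,x'\in X$ *twins* if, for each predicate $P$ of arity at least two and each argument position, $P(x,b)$ and $P(x',b)$ agree for all $b$ outside a set of less than full dimension. This is a semialgebraic equivalence relation defined over $K_0$.

Its classes are discrete. Indeed, gauges for a basis of normals at $x$ form local coordinates. A nearby $x'\ne x$ differs from $x$ in one of them. By (1), some wall function then has strictly opposite signs at $(x,b)$ and $(x',b)$ for one $b$, and hence for an open set of $b$.

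The classes are therefore finite, of uniformly bounded size, and this remains true over $\mathbb F$. In particular, twins are algebraic over one another over $K_0$.

*Step 4: certifying all branches.* Let $\bar x$ list, without repetition, the twins of $\alpha_0$ that lie in $M$, starting with $\alpha_0$. Let $\bar z$ list the twins of $\alpha_1$ that lie in $M$. Membership in a list abbreviates a disjunction of equalities.

For $x\in\bar x$ we have $\dim(x,\alpha_2/K_1)=2$. Thus $\psi(x,z,\alpha_2,\rho^*)$ has finitely many solutions $z$. They all lie in $M$, by (E1) applied to the statement that there are that many distinct solutions. Let $\bar y$ list these solutions for all $x\in\bar x$. Symmetrically, let $\bar v$ list all solutions $x$ for all $z\in\bar z$.

The universal formula

$$\forall x\,\forall z\,\Big(\psi(x,z,q,\rho)\to\big((x\in\bar x\to z\in\bar y)\wedge(z\in\bar z\to x\in\bar v)\big)\Big)$$

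holds for these lists, with $q=\alpha_2$ and $\rho=\rho^*$. By (E2), it is implied by an existential formula $\Phi(\bar x,\bar z,\bar y,\bar v,q,\rho,\kappa)$ that holds at our values.

Suppose that $y\in\bar y$ is not in $\bar z$. Then $y$ is not a twin of $\alpha_1$. Some predicate therefore distinguishes the two for a full-dimensional set of parameter tuples $b$. Choose such a $b$ in $\mathcal D^{\mathbb F}$, of full transcendence degree over everything chosen so far. These parameters need not lie in $M$.

Taking a conjunction, we obtain a quantifier-free formula $\Lambda_1$ that holds at $\alpha_1$ and fails at every entry of $\bar y$ outside $\bar z$. In the same way, obtain $\Lambda_0$ that holds at $\alpha_0$ and fails at every entry of $\bar v$ outside $\bar x$. Let $\bar b$ list the new parameters. By their choice, (3) remains true over $K=K_1(\bar b)$.

Now treat $p=(\kappa,\rho,\bar b)$ as a tuple of variables, suppressed in the notation, and define

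$$\Psi(x,z,q)=\psi(x,z,q,\rho)\wedge\Lambda_0(x)\wedge\Lambda_1(z),$$

$$\Gamma(\bar x,\bar z,q)=\exists\bar y\,\exists\bar v\,\Big[\Phi\wedge\bigwedge_{y\in\bar y}\big(\Lambda_1(y)\to y\in\bar z\big)\wedge\bigwedge_{v\in\bar v}\big(\Lambda_0(v)\to v\in\bar x\big)\Big].$$

Both formulas are existential and hold at our chosen values. By construction, for *all* values of the variables, including $p$,

$$\Gamma(\bar x,\bar z,q)\wedge\Psi(x,z,q)\ \to\ (x\in\bar x\leftrightarrow z\in\bar z). \tag{4}$$

*Step 5: the comparator.* Its parameters are $p,q,q'$, a list $\bar c$ and an object $x_{\rm end}$. The runner starts at the first entry of $\bar c$, ends at $x_{\rm end}$, and has the step

$$\exists z\,\big(\Psi(x,z,q)\wedge\Psi(x',z,q')\big).$$

The tracker starts at $\bar c$, has no end condition, and has the step

$$x_{\rm end}\notin\bar x\ \wedge\ \exists\bar z\,\big(\Gamma(\bar x,\bar z,q)\wedge\Gamma(\bar x',\bar z,q')\big).$$

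By (4) and induction, the runner's $j$th object belongs to the tracker's $j$th list. If the runner ends after $n$ steps, the tracker cannot take step $n+1$. This proves (C1).

For (C2), give $p$ its chosen value. Let $t_i$ be a coordinate of $\alpha_i$ that is transcendental over $K$. By (3) and Step 3, there are semialgebraic functions over $K$ with

$$\alpha_i=A_i(t_i),\qquad \bar x=\mathbf x(t_0),\qquad \bar z=\mathbf z(t_1),\qquad t_1=F(t_0,t_2).$$

The pair $(t_0,t_2)$ is algebraically independent over $K$. So every semialgebraic condition over $K$ that holds there holds on an open box $J_0\times J_2$ around it. On such a box the functions are smooth, $A_0(t)$ has $t$ as a coordinate and is the first entry of $\mathbf x(t)$, and

$$\Psi\big(A_0(t),A_1(F(t,u)),A_2(u)\big),\qquad \Gamma\big(\mathbf x(t),\mathbf z(F(t,u)),A_2(u)\big)$$

both hold. Both partial derivatives of $F$ are nonzero at $(t_0,t_2)$. Otherwise one would vanish identically nearby, and $t_1$ would be algebraic over $K(t_0)$ or $K(t_2)$, contrary to (3).

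Shrink the box so that both derivatives have constant sign. Since the entries of $\mathbf x(t_0)$ are distinct, we can also arrange that $A_0(t')\notin\mathbf x(t)$ for distinct $t,t'\in J_0$.

For $u$ near $t_2$, define $g_u$ near $t_0$ by $F(g_u(t),u)=F(t,t_2)$. It depends continuously on $(t,u)$, and $g_{t_2}$ is the identity. For $u\ne t_2$, the difference $g_u(t)-t$ has a constant nonzero sign. Given $n$, we can thus choose $u\ne t_2$ so close to $t_2$ that the points $\tau_j=g_u^j(t_0)$, $0\le j\le n$, are defined, distinct and in $J_0$.

Put $q=A_2(t_2)$, $q'=A_2(u)$, $\bar c=\mathbf x(\tau_0)$ and $x_{\rm end}=A_0(\tau_n)$. Then the $A_0(\tau_j)$ form a complete runner walk and the $\mathbf x(\tau_j)$ form a tracker walk, both of length $n$. The existence of such parameters and walks is a first-order sentence, so it transfers from $\mathcal D^{\mathbb F}$ to $\mathcal D$. This proves (C2), and Lemma 5.2 applies. ∎

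## 7 The dichotomy for sharp homogeneous calculi

**Theorem 7.1.** *Let $\mathcal D$ be a sharp homogeneous calculus.*

1. *If $\mathcal D$ has a circuit or a drift, satisfiability is undecidable, already in $\mathcal{MTALC}_{0,1}(\mathcal D)$.*
2. *Otherwise $\mathcal D$ is homomorphically equivalent to an order domain, and satisfiability in $\mathcal{MTALC}(\mathcal D)$ is ExpTime-complete.*

**Proof:** (1) Circuits are covered by Theorem 6.2. Given a drift, let both walk systems go from one parameter object to another, with the step

$$\exists w\,(P(w)\wedge w_k=x\wedge w_l=x').$$

Each step adds $c$ to $\nu$, so complete walks have equal lengths. By transitivity of $G$, a step can be taken from every object. This is a comparator, and Lemma 5.2 applies.

(2) Assume that there is no circuit and no drift.

*Step 1: global coordinates.* The normals at each object lie on exactly $d$ independent lines, and $G$ permutes these lines. Let $H$ be the identity component of a stabiliser, and put $Y=G/H$. Then $Y\to X$ is a finite normal covering. Since $H$ is connected, the lines form $d$ invariant line fields on $Y$. Their kernels are integrable, because locally they are tangent to the level sets of gauges.

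The $i$th kernel therefore corresponds to a subalgebra $\mathfrak h_i$ of codimension one in the Lie algebra $\mathfrak g$ of $G$. Let $H_i\supseteq H$ be its connected Lie subgroup. An identity neighbourhood of $H_i$ is a piece of a level set of a gauge pulled back to $G$, so it is semialgebraic. Its Zariski closure has the same dimension and, by analytic continuation, contains $H_i$. Thus $H_i$ is the identity component of an algebraic group, and so is closed and semialgebraic.

Put $L_i=G/H_i$. The map $\pi=(\pi_i):Y\to\prod_iL_i$ is an equivariant local diffeomorphism. It is a finite covering of an open orbit, since $\bigcap_iH_i$ is semialgebraic with identity component $H$.

Let $\mathfrak k_i$ be the largest ideal of $\mathfrak g$ contained in $\mathfrak h_i$. By Lie's classification, $\mathfrak g/\mathfrak k_i$ is $\mathbb R$, the Lie algebra of the affine group of the line, or $\mathfrak{sl}_2(\mathbb R)$ [Hofmann 1965]. Accordingly, $i$ has one of three types.

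- *Translation type:* $L_i$ is $\mathbb R$ or a circle, and $G$ acts by translations.
- *Affine type:* $L_i=\mathbb R$, and $G$ acts by all maps $x\mapsto ax+b$ with $a>0$.
- *Projective type:* $L_i$ covers the projective line, on which $G$ acts as $\mathrm{PSL}_2(\mathbb R)$. The covering is finite, because a stabiliser on the projective line is the normaliser of $\mathfrak h_i$, which is semialgebraic.

Let $B_i$ be the projective line in the last case and $L_i$ otherwise. Let $U$ be the image of $Y$ in $\prod_iB_i$. It is an open orbit.

*Step 2: the shape of $U$.* Group the projective indices into blocks with the same ideal $\mathfrak k_i$. Every automorphism of $\mathfrak{sl}_2(\mathbb R)$ comes from $\mathrm{PGL}_2(\mathbb R)$. So the lines $B_i$ of a block have unique equivariant identifications, which we make.

Let $\beta$ be such a block, with ideal $\mathfrak k$. Each $\mathfrak k_j$ with $j\notin\beta$ maps onto the simple algebra $\mathfrak g/\mathfrak k$. So does an iterated bracket of all these ideals, and it lies in their intersection. Hence $G$ acts on $\beta$ independently of the other coordinates, and $\beta$ contributes a direct factor to $U$. This factor is an open $\mathrm{PSL}_2(\mathbb R)$-orbit. Thus $|\beta|\le3$, and the factor is a component of the set of tuples with distinct entries.

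Group the affine indices into blocks with the same dilation character $a:G\to\mathbb R_{>0}$. On the nonprojective coordinates, the commutator subgroup acts by a vector space $\mathfrak n$ of translations of the affine coordinates. This space is invariant under the diagonal linear parts. It therefore splits as $\bigoplus_\beta\mathfrak n_\beta$, with $\mathfrak n_\beta\subseteq\mathbb R^\beta$.

On $\mathbb R^\beta/\mathfrak n_\beta$, the group acts by commuting maps with scalar linear part. One of them has ratio different from $1$, and its unique fixed point is fixed by all. The orbits are thus a point and rays. As one orbit is open, the quotient has dimension at most one. If it has dimension one, let $\ell_\beta$ be an affine coordinate on it that vanishes at the fixed point and is positive on $U$.

Modulo $\mathfrak n$, the nonprojective coordinates with all $\ell_\beta>0$ form a product of copies of $\mathbb R_{>0}$ and of the $L_i$ of translation type. This is a connected abelian group on which $G$ acts by translations, so an open orbit is all of it.

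Consequently $U$ is a product. Besides the projective factors, it has a factor $L_i$ for each index of translation type, and a factor $\mathbb R^\beta$ or $\{\ell_\beta>0\}$ for each affine block.

*Step 3: the equations of an atom.* Let $Q$ be a connected component of the preimage in $Y^n$ of an atom, or of the preimage in $Y^2$ of equality. There are finitely many such $Q$, and each is $G$-invariant. Let $\pi_{i,k}$ denote $\pi_i$ applied to the $k$th argument.

By transitivity, all tuples of an atom, and of equality, are regular. The differentials of the $\pi_{i,k}$ on $Q$ are nonzero and span the cotangent space. Since there is no circuit, they form exactly $\dim Q$ proportionality classes at every point. Nonproportionality is an open condition and the number of classes is constant. The partition into classes is therefore constant on $Q$.

Suppose that $(i,k)$ and $(j,l)$ are in the same class. The map $(\pi_{i,k},\pi_{j,l})$ has rank one and $G$ is transitive on $L_i$. Locally, its image thus lies in a one-dimensional orbit in $L_i\times L_j$. As $Q$ is connected, one orbit contains the whole image.

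At a point of this orbit, the stabilisers of the two entries have the same Lie algebra. They are connected, so they are equal. The orbit is therefore the graph of an equivariant diffeomorphism $\eta:L_i\to L_j$. In particular $\mathfrak k_i=\mathfrak k_j$, and there are three cases.

- In projective type, $i$ and $j$ are in the same block, and $\eta$ covers the identification $B_i=B_j$.
- In affine type, $\eta$ intertwines the translations given by the commutator subgroup, so it is affine. Hence $i$ and $j$ are in the same block $\beta$. If $i=j$, then $\eta$ is the identity. If $i\ne j$, the group multiplies $x_j-\eta(x_i)$ by the dilation character, so this function is a nonzero multiple of $\ell_\beta$. This can happen for only one pair in $\beta$. We identify $B_i$ and $B_j$ through $\eta$, and $\ell_\beta>0$ becomes a comparison of two coordinates.
- In translation type, $i=j$, because otherwise $L_i\times L_j$ would be a single orbit by Step 2. The map $\eta$ is translation by an element of $L_i$, which we call a *shift*.

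*Step 4: all shifts have finite order.* The components over equality are the graphs of the deck transformations $\tau$ of $Y\to X$. On such a graph, the $d$ coordinates of the first argument represent all the classes. For $i$ of translation type, Step 3 thus gives $\pi_i\circ\tau=\pi_i+c_\tau$. The $c_\tau$ form a finite subgroup $F_i$ of $L_i$, and $\pi_i$ descends to a map $\nu:X\to L_i/F_i$.

A shift of infinite order would therefore come from a component $Q$ over an atom. As the atom is connected, $Q$ maps onto it, and $\nu$ would give a drift.

For each $i$ of translation type, replace $B_i$ by its quotient by the finite group that its shifts generate, and adjust $U$ accordingly. We have a finite covering $\sigma=(\sigma_i):Y\to U$.

Call $i,j$ *comparable* if $i=j$ or $B_i$ has been identified with $B_j$. The *pattern* of a tuple $y$ from $Y$ is the set of equations $\sigma_i(y_k)=\sigma_j(y_l)$ that it satisfies, with $i,j$ comparable. Pull the predicates back to $Y$. We claim:

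> **(∗)** Every predicate is constant on every connected set of tuples with constant pattern.

For a component $Q$, let $E_Q$ be defined by the equations $\sigma_i(y_k)=\sigma_j(y_l)$ for all pairs in the same class. It is a manifold of dimension $\dim Q$ that contains $Q$, so $Q$ is open in it. If a connected set $\Delta$ of constant pattern meets $Q$, then $\Delta\subseteq E_Q$, and $\Delta\cap Q$ is open in $\Delta$. The atoms thus partition $\Delta$ into open sets, so only one of them occurs. Likewise, the preimage of equality meets $\Delta$ in a set that is both open and closed. This proves (∗).

*Step 5: the order domain.* Consider the half-space factors of $U$ in which no identification was made. Choose an open box inside each, and increasing homeomorphisms from $\mathbb R$ onto its sides. Let $U'$ be obtained by replacing these half-spaces by the boxes. We get a map $\varphi:U\to U'$ that fixes all other coordinates.

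Interpolate linearly between the identity and $\varphi$. By convexity, this homotopy stays in $U$. It is strictly increasing in each coordinate it moves, and each such coordinate is comparable only with itself. Lift it through $\sigma$, starting at the identity of $Y$. Every tuple then moves with constant pattern. By (∗), the final map is a homomorphism from $Y$ to $Y'=\sigma^{-1}(U')$.

The projection $Y'\to X$ and any set-theoretic section $X\to Y$ are also homomorphisms. So $\mathcal D$ is homomorphically equivalent to $Y'$.

Finally, cut each circle among the $B_i$ at one point, and identify the remaining arcs and the sides of the boxes with $\mathbb R$. Partition $U'$ according to which coordinates are at cut points and how comparable coordinates are ordered. By Steps 2 and 3, the parts are finitely many order cells. They are convex, so $\sigma$ is trivial over each. Thus $Y'$ is a finite disjoint union of order cells.

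Tuples with prescribed summands and a prescribed order on all comparable coordinates form a convex set of constant pattern. By (∗), each predicate is a union of such sets. Hence $Y'$ is an order domain, and Proposition 3.1 applies. ∎

## 8 Discussion 1: Consequences for spatial calculi

Theorem 6.2 applies to all the calculi of Examples 4.2–4.4. These include Freksa's calculus, which Isli mentions as generating an admissible domain. For calculi of points, the two theorems take a simple form.

**Corollary 8.1.** *Let $\mathcal D$ be a semialgebraic domain on $\mathbb R^d$, $d\ge2$, that is invariant under translations and rotations and has at least one wall. Then satisfiability is undecidable.*

**Proof:** Translating and rotating the wall gives normals in every direction at every point. So the domain is sharp and has a circuit. ∎

**Corollary 8.2.** *Let $\mathcal D$ be a sharp calculus on $\mathbb R^d$ whose atoms are connected, translation-invariant Nash submanifolds. Satisfiability is decidable if and only if there is a basis $\lambda_1,\dots,\lambda_d$ of linear forms such that every atom is a Boolean combination of comparisons $\lambda_i(w_k)<\lambda_i(w_l)$.*

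**Proof:** Such a calculus is an order domain. Conversely, decidability excludes circuits and drifts, and we can follow the proof of Theorem 7.1 with $G=\mathbb R^d$. Then $Y=X$, the $\pi_i$ are independent linear forms of translation type, and every shift is zero. Now apply (∗). ∎

In the plane, the decidable calculi of this class are therefore exactly those expressible by Boolean combinations of $\mathcal{CDA}$ constraints, after a linear change of coordinates.

Frank [1992] also proposed a cone-shaped model of directions, with eight sectors bounded by four lines. If the boundary rays are separate relations, it has a circuit. If they are assigned to adjacent sectors, it has no walls, but a direct argument applies.

**Proposition 8.3.** *The cone-shaped model with eight sectors has a safe comparator, however its boundary rays are assigned to adjacent sectors.*

**Proof:** Let $\lambda$ be a nonzero linear form that vanishes on one of the four lines. Let $V$ be the union of the four sectors on its positive side, and let $S$ be one of the middle two. Then $\lambda(p)<\lambda(q)$ is equivalent to $\exists z\,(z-p\in S\wedge q-z\in V)$.

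Scale three such forms so that they are $x$, $y$ and $x+y$. Take parameter points $a,b$, and require $\delta=y(b)-y(a)>0$. The *long step* $x(p')>x(p)+\delta$ is equivalent to the existence of $v,w$ with

$$x(v)>x(p),\quad y(v)>y(b),\quad (x+y)(w)>(x+y)(v),\quad y(w)<y(a),\quad x(p')>x(w).$$

Reversing the five inequalities defines the *short step* $x(p')<x(p)+\delta$.

Take two more parameters $p_0,p_1$. The runner takes short steps from $p_0$, and is complete when one further short step reaches $p_1$. The tracker takes long steps from $p_0$, always to points with $x<x(p_1)$. Lengths $n$ and $m\ge1$ give

$$m\delta<x(p_1)-x(p_0)<(n+1)\delta,$$

so $m\le n$. Choosing $x(p_1)-x(p_0)=(n+\frac12)\delta$ gives (C2). ∎

Isli chose the projection-based model over the cone-shaped one on cognitive grounds. The choice was also necessary for decidability.

## 9 Discussion 2: The role of the hypotheses

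Dependent boundary directions alone do not imply undecidability. On $\mathbb R^5$, with coordinates $(x,y,u_1,u_2,u_3)$, put $(\lambda_1,\lambda_2,\lambda_3)=(x,y,x+y)$. Let $<_i$ compare first $\lambda_i$, then $u_i$, and then all coordinates lexicographically. Outside a null set, these three linear orders compare $x$, $y$ and $x+y$.

However, every countable set with three linear orders embeds in the subspace $x=y=0$. It also embeds in the order domain $\mathbb R^3$ with three lexicographic orders that start with different coordinates. Interpretations are countable, so the two domains have the same satisfiability problem, which is decidable. Some hypothesis such as sharpness is therefore needed in Theorem 6.2.

We do not classify calculi that are not sharp, such as pure incidence geometries. Connected atoms and the group action are used only in Section 7. Finally, our reduction from a drift uses one eventuality. For logics without eventualities, it leaves open the calculi that have a drift but no circuit.

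## 10 Conclusion

We have determined which sharp homogeneous calculi give decidable members of the family $\mathcal{MTALC}(\mathcal D)$. They are those with no circuit and no drift. Each of them reduces to order comparisons of real coordinates and has an ExpTime-complete satisfiability problem. For sharp semialgebraic domains, undecidability from a circuit needs no symmetry, constants or eventualities, so it also limits constraint LTL and description logics with general TBoxes.
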